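# Out-of-Distribution Generalization off a Curved Manifold: Minimax Rates under Over-Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional data often concentrate near a low-dimensional manifold, and distribution shift can push test data away from it. For linear models the manifold is a subspace, and Principal Component Regression (PCR) keeps the fast rate $1/n$ under such a shift (Tang et al., 2024). We determine the minimax risk when the manifold is curved and unknown and the response is nonlinear.

Let the manifold have dimension $k$ and smoothness $\alpha$, and let the response be an $s$-smooth function of the nearest point on it. Let the noise around the manifold have source and target covariances with $\|\Gamma_T\|\le\rho^2$ and $\operatorname{tr}(\Gamma_S\Gamma_T)\le\rho^2\tau$. Under explicit conditions that include the over-parameterized regime, the minimax excess risk is of order

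$$
n^{-\frac{2s}{2s+k}}+\rho^2\max\Big\{\frac{\tau}{n},\ \Big(\frac{\tau}{n}\Big)^{\frac{2(\alpha-1)}{2\alpha+k}}\Big\}.
$$

The bounds match without logarithmic factors and do not depend on the ambient dimension. They allow noise vectors much longer than the diameter of the manifold, including a regime where the manifold cannot be located at all. A local version of PCR attains the rate in polynomial time, while the risk of inner-product kernel methods can remain of order $\rho^2$ at every sample size.

## 1 Introduction

Models are routinely deployed on data that differ from their training data, so Out-of-Distribution (OOD) generalization is a central question in learning theory. For over-parameterized models, the usual explanation of in-distribution success is geometric. Covariates vary along a few *major* directions that carry the signal, and along many weak *minor* directions that do not (Bartlett et al., 2020; Tsigler and Bartlett, 2023). A shift can strengthen the minor directions and move the test data off the training manifold.

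Tang et al. (2024) study this situation when the manifold is a subspace and the response is linear. Their bounds for ridge regression depend on the minor part of the target through two magnitudes. They also give an instance where ridge regression has risk $\Omega(1/\sqrt n)$ and PCR has risk $O(1/n)$. They ask for general lower bounds and for an extension to nonlinear models.

Curvature changes the problem in two ways. The major directions now vary from point to point, so they must be learned locally. But local neighborhoods are hard to find, because high-dimensional noise dominates the distances between observations. Moreover, the test point has a different noise law from the training points. We determine what can be achieved in this setting.

**Our contributions.**

1. We prove a lower bound for all estimators (Theorem 2). It holds for each source noise covariance in the admissible range. It shows that curvature costs a polynomial factor, even if the response is a known smooth function of the latent position. We also show that inner-product kernel methods can fail to reduce the effect of the shift at all (Proposition 1).

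2. We give a polynomial-time estimator, Local PCR, with a matching upper bound (Theorem 3). It allows sub-Gaussian noise with non-commuting source and target covariances, and it uses no target data. The rate has a phase transition at $\tau=n$. Beyond this point the manifold cannot be recovered, but accurate OOD prediction remains possible.

### 1.1 Related work

**Out-of-Distribution generalization.** Minimax risks under covariate shift are known for parametric models (Ge et al., 2024) and for linear regression over ellipsoids (Liu et al., 2025). Nonparametric results quantify how much source mass lies near target points (Kpotufe and Martinet, 2021; Zamolodtchikov, 2026). In our setting a test point can be far from every training point. Wang et al. (2025) treat the reverse geometry, with a target concentrated near a manifold inside a higher-dimensional source.

**Learning on manifolds.** Regression rates governed by the intrinsic dimension go back to Bickel and Li (2007). Cheng and Wu (2013) regress on estimated tangent coordinates. We take the response model from Cloninger and Klock (2021), who study it without shift, in a tube thinner than the reach of the manifold.

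Aamari and Levrard (2019) estimate tangent spaces under small noise. Aizenbud and Sober (2021) use local polynomials to estimate them at rate $n^{-(\alpha-1)/(2\alpha+k)}$, in fixed dimension and from a tube thinner than the reach. The same exponent appears in our rate, and our Step 3 follows their use of local polynomials. Gaussian noise of fixed variance per coordinate permits recovery (Fefferman et al., 2023), but only at logarithmic rates (Genovese et al., 2012). To our knowledge, no earlier work gives the minimax risk for the problem studied here.

**Principal Component Regression.** Kim et al. (2026) show that PCR dominates all monotone spectral filters in Gaussian linear regression without shift. Our estimator also uses two established ideas: deleting the diagonal of a Gram matrix (see Abbe et al., 2022), and the second-order effect of small measurement errors (Chesher, 1991). The term $\rho^2\tau/n$ is a form of the noise accumulation described by Fan and Fan (2008).

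## 2 Covariate shift setup around a manifold

### 2.1 Data with covariate shift

Fix an integer $k\ge1$ and real numbers $\alpha>2$, $2\le s\le\alpha$ and $L\ge2$. Constants may depend on these four quantities, but never on the ambient dimension $d$.

The $C^\gamma$ norm of a map on a ball in $\mathbb R^k$ has two parts. The first is the sum of the supremum norms of its partial derivatives up to order $\lceil\gamma\rceil-1$. The second is the sum of the Hölder seminorms, with exponent $\gamma-\lceil\gamma\rceil+1$, of the highest of these. Values are measured in Euclidean norm. We write $\mathbb B(t,r)$ for an open ball in $\mathbb R^k$.

**Assumption 1 (Geometry).** The set $M\subset\mathbb R^d$ is a compact $k$-dimensional submanifold without boundary. Each $z\in M$ has a chart $\varphi_z:\mathbb B(0,1/L)\to M$ whose image contains all points of $M$ at distance less than $1/L$ from $z$. For some $U_z\in\mathbb R^{d\times k}$ with orthonormal columns,

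$$
\varphi_z(0)=z,\qquad D\varphi_z(0)=U_z,\qquad U_z^T(\varphi_z(t)-z)=t,\qquad \|\varphi_z\|_{C^\alpha}\le L .
$$

The function $g:M\to\mathbb R$ satisfies $\|g\circ\varphi_z\|_{C^s}\le L$ for all $z$.

Let $\pi(x)$ be a nearest point to $x$ on $M$, with ties broken measurably. In both domains the response is

$$
y=f^\star(x)+\epsilon,\qquad f^\star=g\circ\pi,
$$

where $\epsilon$ is independent and centered, with variance at most $L$. This is the curved analogue of requiring that a linear signal lie in the major directions.

**Assumption 2 (Covariates).** In each domain $x=z+\xi$, where $z\in M$ and $\xi$ are independent.

- In the source, $z$ has an $L$-Lipschitz density with values in $[1/L,L]$, with respect to volume on $M$. In the target, $z$ has any density bounded by $L$.
- The noise is $\xi=\Gamma^{1/2}\zeta$, where $\zeta$ is centered and isotropic with sub-Gaussian norm at most $L$. Here $\Gamma=\Gamma_S$ in the source and $\Gamma=\Gamma_T$ in the target. The law of $\zeta$ may also differ between domains.

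### 2.2 Learning procedure and evaluation

The learner receives $5n$ independent source pairs $(x_i,y_i)$. The factor five is only for convenience in splitting the sample. The manifold, the function $g$ and the latent points $z_i$ are unknown. The excess risk of a predictor is

$$
\mathcal R(\hat f)=\mathbb E_{x\sim\mathcal P_T}\big(\hat f(x)-f^\star(x)\big)^2,
$$

where $\mathcal P_T$ is the target law.

### 2.3 The structure of the minor covariance

The matrices $\Gamma_S$ and $\Gamma_T$ play the roles of $\Sigma_{S,-k}$ and $\Sigma_{T,-k}$ in Tang et al. (2024). We use their two magnitudes, $\|\Gamma_T\|$ and $\operatorname{tr}(\Gamma_S\Gamma_T)$. Write $\sigma^2=\|\Gamma_S\|$.

**Assumption 3 (Magnitudes).** For some $\rho>0$, some $\tau\ge1$ and a sufficiently small constant $c_0$:

- **(a)** $\|\Gamma\|\le\rho^2$ and $\operatorname{tr}(\Gamma_S\Gamma)\le\rho^2\tau$ for both $\Gamma=\Gamma_S$ and $\Gamma=\Gamma_T$.
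- **(b)** $n\sigma^4\le L\max\{1,\rho^2\tau\}$.
- **(c)** $\rho^2\max\{1,\tau/n\}\le c_0/\log n$.

The cost of the shift will be

$$
\mathcal S_n=\rho^2\max\Big\{\frac\tau n,\ \Big(\frac\tau n\Big)^{\frac{2(\alpha-1)}{2\alpha+k}}\Big\}.
$$

**Remark 1.** In (a) one can always take $\tau=\max\{1,\operatorname{tr}\Gamma_S\}$. With this choice, (b) follows from the effective rank condition $\operatorname{tr}\Gamma_S/\|\Gamma_S\|\ge n$ of benign overfitting. It also holds whenever $\sigma^4\le L/n$, as in the hard instance of Tang et al. (2024).

Condition (c) keeps $\pi(x)$ close to $z$ with high probability. It does not bound the total noise: both $\operatorname{tr}\Gamma_S$ and $\operatorname{tr}\Gamma_T$ can be arbitrarily large.

## 3 Limits of generalization off the manifold

### 3.1 Warm-up: a flat manifold

Suppose the major directions span a subspace and the response is linear in them. Take about $\sqrt n$ minor directions, each with source variance of order $n^{-1/2}$, so that $\operatorname{tr}\Gamma_S\asymp1$. For an isotropic target, Tang et al. (2024, Theorems 4 and 5) show that ridge regression has risk $\Omega(n^{-1/2})$ and PCR has risk $O(1/n)$. Both conclusions change on a curved manifold.

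### 3.2 Slow rate for kernel ridge regression

Consider kernels $K(x,x')=\sum_{j\ge0}\beta_j\langle x,x'\rangle^j$ with $\beta_j\ge0$ and at most exponential growth in $\langle x,x'\rangle$.

**Proposition 1.** *Let $M$ be the unit sphere of a subspace $H=\mathbb R^{k+1}$, with $z$ uniform and $g(z)=z_1$. Let the source noise have independent coordinates $\pm\sqrt{\lambda_j}$ in an orthonormal basis of $H^\perp$, for any $\lambda_j\ge0$. Let the target noise be $N(0,\rho^2I_d)$ with $\rho\le1/3$. For every sample, every such kernel and all coefficients $w_i$, the predictor $\hat f=w_0+\sum_iw_iK(\cdot,x_i)$ satisfies $\mathcal R(\hat f)\ge c\rho^2$.*

This covers kernel ridge regression, kernel interpolation and early stopping, however they are tuned.

### 3.3 A lower bound for all estimators

**Theorem 2.** *Let $L$ and then $n$ be sufficiently large. Take any $\Gamma_S,\rho,\tau$ satisfying Assumption 3(b) and*

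$$
\sigma^2\le\rho^2\le c_0/\log n,\qquad 1\le\tau\le\operatorname{tr}\Gamma_S .
$$

*There is a $\Gamma_T$ with $\|\Gamma_T\|\le\rho^2$ and $\operatorname{tr}(\Gamma_S\Gamma_T)\le\rho^2\tau$ such that, for Gaussian $\xi$ and $\epsilon\sim N(0,1)$,*

$$
\inf_{\hat f}\ \sup\ \mathbb E\,\mathcal R(\hat f)\ \ge\ c\Big(n^{-\frac{2s}{2s+k}}+\min\{1,\mathcal S_n\}\Big).
$$

*The supremum is over $M$, $g$ and the latent densities allowed by Assumptions 1 and 2. The estimator may know both covariances. If $\tau=\operatorname{tr}\Gamma_S$, one can take $\Gamma_T=\rho^2I_d$.*

The two branches of $\mathcal S_n$ have different causes.

1. **For $\tau\le n$, the tangent spaces are uncertain.** The data cannot resolve a bump of width $h=(\tau/n)^{1/(2\alpha+k)}$ and height $h^\alpha$. Such a bump tilts the normal directions by $h^{\alpha-1}$, which moves $\pi(x)$ by $\rho h^{\alpha-1}$.

2. **For $\tau\gg n$, the manifold cannot be located.** In the construction of Appendix B.3, every unit vector computed from the data is nearly orthogonal to all of $M$. An overlap of order $\sqrt{n/\tau}$ remains. Rescaling it to recover the signal multiplies the variance of the test noise by $\tau/n$.

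## 4 Optimal rate for Local Principal Component Regression

A *local polynomial fit* at $t$ with bandwidth $h$ is the least squares fit of a polynomial of degree $\ell=\lceil\alpha\rceil-1$ to the observations whose design points lie in $\mathbb B(t,h)$. Let $m,r,c_1$ be constants, chosen in Appendix A, and set

$$
h=c_1\min\{1,\tau/n\}^{\frac1{2\alpha+k}},\qquad \Delta=h^{\alpha-1},\qquad b=n^{-\frac1{2s+k}} .
$$

**Local PCR.** Split the sample into five folds of size $n$. To predict at $x$:

- **Step 1: Reduce the dimension.** Let $X\in\mathbb R^{n\times d}$ contain the covariates of fold 1. Let $J$ contain the top $m$ eigenvectors of $XX^T$ with its diagonal set to zero. Put $\Psi=n^{-1/2}J^TX$.

- **Step 2: Build a rough chart.** Round $\Psi x$ to the nearest point $a$ of $(r^2/\sqrt m)\mathbb Z^m$. Call $x'$ *near* if $\|\Psi x'-a\|\le r$, and use only near points from now on. Let $E$ contain the top $k$ eigenvectors of $\sum_i(\Psi x_i-a)(\Psi x_i-a)^T$ over fold 2. Put $\Lambda_0x'=E^T(\Psi x'-a)$.

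- **Step 3: Estimate the local major directions.** At each $t\in\mathcal G=\Delta\mathbb Z^k\cap\mathbb B(0,r/4)$, fit $x_i$ on $\Lambda_0x_i$ with bandwidth $h$. Let $\hat V(t)\in\mathbb R^{d\times k}$ be the fitted Jacobian from fold 3. Let $\hat\phi(t)\in\mathbb R^d$ be the fitted value from fold 4.

- **Step 4: Locate the test point.** Choose $\hat t\in\mathcal G$ minimizing $\|\hat V(t)^T(x-\hat\phi(t))\|$.

- **Step 5: Regress on the projected data.** Using fold 5, fit $y_i$ on $\hat V(\hat t)^Tx_i$ at the point $\hat V(\hat t)^Tx$, with bandwidth $b$. Output the fitted value, clipped to $[-L,L]$.

If a required fit is undefined, output zero. The running time is polynomial in $n$ and $d$.

**Theorem 3.** *Under Assumptions 1–3, for all sufficiently large $n$, Local PCR satisfies*

$$
\mathbb E\,\mathcal R(\hat f)\le C\Big(n^{-\frac{2s}{2s+k}}+\mathcal S_n\Big).
$$

The matrix $\hat V(t)$ may be very far from a tangent frame in Euclidean norm. The proof shows that it nevertheless acts like one on $M$, and that its error is nearly orthogonal to fresh noise.

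**Corollary 4.** *Let $L$ and $n$ be sufficiently large. Fix $\Gamma_S,\rho,\tau$ satisfying Assumption 3, with $\tau\le\operatorname{tr}\Gamma_S$. The minimax risk over all instances allowed by Assumptions 1–3 is of order $n^{-2s/(2s+k)}+\mathcal S_n$.*

*In particular, let $\Gamma_S=\sigma^2I_d$ and $\Gamma_T=\rho^2I_d$, with $d\ge n$ and $d^{-1/2}\le\sigma\le\rho$. If Assumption 3(c) holds with $\tau=d\sigma^2$, the minimax risk is of order*

$$
n^{-\frac{2s}{2s+k}}+\frac{d\sigma^2\rho^2}{n}+\rho^2\Big(\frac{d\sigma^2}{n}\Big)^{\frac{2(\alpha-1)}{2\alpha+k}} .
$$

This follows directly from Theorems 2 and 3.

**Remark 2 (Unknown shift).** Local PCR does not use $\rho$. If $\operatorname{tr}\Gamma_S\ge1$, the choice $\tau=\operatorname{tr}\Gamma_S$ gives one estimator that is minimax over $\{\|\Gamma_T\|\le\rho^2\}$ for all admissible $\rho$ simultaneously.

**Remark 3 (The warm-up instance with curvature).** Take $\tau\asymp1$, $\sigma^2\asymp n^{-1/2}$ and $s=\alpha$. For $\rho=\sigma$ the minimax risk is of order $n^{-2\alpha/(2\alpha+k)}$. For $\rho^2\asymp1/\log n$ it rises to $n^{-2(\alpha-1)/(2\alpha+k)}/\log n$. The kernel methods of Proposition 1 can then have risk $\Omega(1/\log n)$.

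## 5 Conclusion and discussion

We have determined the minimax risk of nonlinear regression when covariate shift moves the data off a curved manifold. The two magnitudes from the linear theory still govern the risk. Curvature changes the exponent when $\tau<n$ and leaves it unchanged when $\tau\ge n$.

Three limitations remain. The estimator uses the dimension $k$, the smoothness parameters and $L$. Our bounds locate the consistency threshold $\rho^2\tau\approx n$ only up to the logarithm in Assumption 3(c). Finally, we do not treat low-dimensional source noise that violates Assumption 3(b), or shifts with constant $\rho$, where the discontinuities of $\pi$ may affect the rate.

## Appendix A: Upper bound for Local PCR

We choose constants in this order: $m$ large, $r$ small, $c_1$ small, $c_0$ small. Then $n$ is taken large. Constants $c,C$ may depend on $m$ once it is fixed, and on $r$ from Lemma 9 onward. Constants that also depend on $c_1$ are written $C_1$.

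"With high probability" (w.h.p.) means with failure probability $O(n^{-2})$. Union bounds involve at most $O(n^{k+1})$ events, and we take the constants in individual tail bounds large enough to allow this.

Put $\bar\alpha=\alpha-1/\log n$. For large $n$ we have $\bar\alpha>\ell\ge2$, and $t^{\bar\alpha}\le e\,t^\alpha$ for $t\ge1/n$. For a vector or matrix $W$ with $d$ rows, define

$$
[W]_\gamma=\sup_{z\in M}\|W^T\varphi_z\|_{C^\gamma},\qquad \|W\|_\Gamma^2=\operatorname{tr}(W^T\Gamma W).
$$

Assumption 1 gives, for $\gamma\le\alpha$ and $z,z'\in M$,

$$
[W]_\gamma\le C\|W\|,\qquad \|W^T(z-z')\|\le C[W]_2\|z-z'\|. \tag{1}
$$

A ball of small radius $t$ centered on $M$ meets $M$ in volume of order $t^k$. Since $M$ has volume at most $L$, a bounded number of charts cover it.

### A.1 Concentration inequalities

Call a centered vector $\zeta$ *$\Gamma$-sub-Gaussian* if $\|\langle e,\zeta\rangle\|_{\psi_2}\le\|e\|_\Gamma$ for all $e$. We use three standard facts.

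**(F1)** If $\zeta$ is $\Gamma'$-sub-Gaussian, then with probability at least $1-e^{-w}$,

$$
\|\zeta\|_\Gamma^2\le C\big(\operatorname{tr}(\Gamma\Gamma')+w\|\Gamma\|\|\Gamma'\|\big)
$$

(Hsu et al., 2012). If $\Xi$ has $n$ independent such rows, a net of the unit sphere in $\mathbb R^n$ gives the same bound for $\|\Xi\Gamma^{1/2}\|^2$, with $w=n$, w.h.p.

**(F2)** If $\Xi$ contains $n$ source noise vectors as rows, the off-diagonal part of $\Xi\Xi^T$ has norm at most $C(n\sigma^2+\sqrt{n\operatorname{tr}\Gamma_S^2})$ w.h.p. (Tsigler and Bartlett, 2023, Lemma 23).

**(F3)** Suppose the retained design points among $n$ i.i.d. observations have a sub-probability density in $[c,C]$ on $\mathbb B(t,h)$, and $nh^k\ge n^c$. Then w.h.p. the fitted value ($j=0$) and each fitted first derivative ($j=1$) are weighted sums of the responses. The weights depend only on the design, are exact for polynomials of degree $\ell$, and satisfy

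$$
\sum_i|w_i|\le Ch^{-j},\qquad\sum_iw_i^2\le C(nh^{k+2j})^{-1}.
$$

This follows from Bernstein's inequality for the Gram matrix of the rescaled monomials; compare Tsybakov (2009, Section 1.6).

**Lemma 5.** *If $\zeta$ is $\Gamma$-sub-Gaussian, then $[\zeta]_2$ and $[\zeta]_{\bar\alpha}/\sqrt{\log n}$ have $\psi_2$-norm at most $C\|\Gamma\|^{1/2}$.*

*Proof.* The transition maps between charts are bounded in $C^\alpha$, so it suffices to treat one chart. Let $F$ be a partial derivative of that chart of order at most $\ell$. It is bounded and satisfies $\|F(t)-F(t')\|\le C\|t-t'\|^{\alpha-\ell}$.

Apply Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) on $O(2^{jk})$ balls of radius $2^{1-j}$. Take a union bound over the balls and over $j\ge0$. With probability at least $1-Ce^{-w^2}$, for every $j$,

$$
\sup_{\|t-t'\|\le2^{-j}}|\langle\zeta,F(t)-F(t')\rangle|\le C\|\Gamma\|^{1/2}\,2^{-j(\alpha-\ell)}\big(\sqrt{j+1}+w\big).
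$$

The case $j=0$, together with the value at $t=0$, bounds all derivatives of order at most $\ell$. This controls $[\zeta]_2$. For the Hölder seminorm in $[\zeta]_{\bar\alpha}$, use $2^{-j/\log n}\sqrt{j+1}\le C\sqrt{\log n}$. ∎

**Lemma 6.** *Let $x=z+\xi$ with $z\in M$, and put $R=[\xi]_2$. Then $\|\pi(x)-z\|\le CR$, $[x-\pi(x)]_2\le CR$, and*

$$
f^\star(x)=g(z)+\langle\nabla g(z),\xi\rangle+O(R^2),
$$

*where $\nabla g$ is the gradient along $M$. The map $z\mapsto\langle\nabla g(z),\xi\rangle$ is $CR$-Lipschitz.*

*Proof.* Put $z'=\pi(x)$. Since $\|x-z'\|\le\|x-z\|$, we have

$$
\|z'-z\|^2\le2\langle\xi,z'-z\rangle\le CR\|z'-z\|.
$$

With (1), this gives the first two claims.

The expansion is trivial if $R\ge c$. Otherwise $z'=\varphi_z(t)$ with $\|t\|\le CR$, and stationarity gives

$$
0=D\varphi_z(t)^T\big(\xi+z-\varphi_z(t)\big)=U_z^T\xi-t+O(R^2).
$$

Expanding $g\circ\varphi_z$, whose gradient is Lipschitz, proves the formula.

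Finally, in a chart $\varphi$ we have $\langle\nabla g,\xi\rangle=\nabla(g\circ\varphi)^T(D\varphi^TD\varphi)^{-1}D\varphi^T\xi$. This is bounded by $CR$ and is $CR$-Lipschitz. ∎

### A.2 The rough chart

**Lemma 7.** *For a large enough constant $m$, w.h.p.,*

$$
\|\Psi(z-z')\|\ge c\|z-z'\|\quad(z,z'\in M),\qquad[\Psi^T]_{\bar\alpha}\le C,
$$

*and $\|\Psi^T\|_\Gamma^2\le C(\|\Gamma\|+\rho^2\tau/n)$ for $\Gamma\in\{\Gamma_S,\Gamma_T\}$.*

*Proof.* Write $X=Z+\Xi$ for the latent points and the noise. Lemma 5 and Bernstein's inequality give, w.h.p.,

$$
\sum_i[\xi_i]_2^2\le Cn\sigma^2,\qquad\sum_i[\xi_i]_{\bar\alpha}^2\le Cn\sigma^2\log n\le Cn. \tag{2}
$$

Since $J$ has orthonormal columns, the second bound gives $[\Psi^T]_{\bar\alpha}\le C$. Also $\|\Psi^T\|_\Gamma^2\le(m/n)\|X\Gamma^{1/2}\|^2$, so the last claim follows from $\|Z\|^2\le nL^2$ and (F1).

Let $G$ be the off-diagonal part of $XX^T$. By (2), $\|\Xi Z^T\|_F\le Cn\sigma$. With (F2), this gives $\|G-ZZ^T\|\le\eta n$, where

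$$
\eta=C\big(n^{-1}+\sigma+\sqrt{\rho^2\tau/n}\big)=o(1).
$$

The $(m+1)$-th eigenvalue of $ZZ^T$ is at most $nL^2/m$. Weyl's inequality therefore yields

$$
\|(I-JJ^T)Z\|^2\le n(L^2/m+2\eta). \tag{3}
$$

Let $e=(z'-z)/\|z'-z\|$. The function $\langle e,\cdot\rangle$ varies by at least a constant on $M$. This is clear if $\|z-z'\|\ge1/L$. Otherwise $\|U_z^Te\|\ge c$, and we can move a small constant distance along $U_z^Te$ in the chart at $z$.

Hence $|\langle e,\cdot\rangle|\ge c$ on some ball of constant radius centered on $M$. W.h.p. every such ball contains at least $cn$ latent points. Thus $\|Ze\|^2\ge cn$ for all such $e$, with $c$ independent of $m$. By (1) and (2), $\|\Xi e\|\le C\sigma\sqrt n$. Combining these bounds with (3), for large $m$, proves the first claim. ∎

By Assumption 3(c), w.h.p.

$$
\|\Psi\xi\|\le r^2\quad\text{for the test point and all points of folds 2–5.} \tag{4}
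$$

Call a lattice point $a$ an *anchor* if it is within $2r^2$ of $\Psi M$. The number of anchors is bounded, and under (4) Step 2 selects one. We analyze all anchors, so the objects below do not depend on the test point.

**Lemma 8.** *W.h.p., for each anchor there is a chart $\phi:\mathbb B(0,2r)\to M$ with*

$$
\Lambda_0\phi(t)=t,\qquad\|\Psi\phi(t)-a\|\le\|t\|+Cr^2.
$$

*It has the form $\varphi_{z_a}\circ\chi$, where $\chi$ is bi-Lipschitz and bounded in $C^{\bar\alpha}$. Its image $N$ contains every $z\in M$ with $\|\Psi z-a\|<2r$. The constants do not depend on $r$.*

*Proof.* Choose $z_a$ with $\|\Psi z_a-a\|\le2r^2$. By Lemma 7, $\Psi U_{z_a}$ has singular values in $[c,C]$. Let $T$ be its range and $P_T$ the projection onto $T$. If $\|\Psi z-a\|=O(r)$, then $z=\varphi_{z_a}(t)$ with $\|t\|=O(r)$, so $\Psi z-a$ is within $O(r^2)$ of $T$.

Put $p_i=\Psi x_i-a$ for the near points of fold 2. W.h.p. there are at most $Cnr^k$ of them, and by (4) each is within $Cr^2$ of $T$. The range of $E$ minimizes the sum of squared distances to the $p_i$. Hence

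$$
\sum_i\|(I-EE^T)P_Tp_i\|^2\le Cnr^{k+4}.
$$

W.h.p., for every unit $e\in T$, at least $cnr^k$ of the $p_i$ lie within $r/4$ of $re/2$. So $\sum_iP_Tp_ip_i^TP_T\succeq cnr^{k+2}P_T$. Together these bounds give $\|(I-EE^T)P_T\|\le Cr$.

The map $\Lambda_0\circ\varphi_{z_a}$ is therefore bounded in $C^{\bar\alpha}$, with value $O(r^2)$ and a well-conditioned derivative at zero. The inverse function theorem gives an inverse $\chi$ on a ball whose radius does not depend on $r$. For small $r$, this defines $\phi$ and proves the claim about $N$. Finally, $\Psi\phi(t)-a$ is within $Cr^2$ of the range of $E$, and its coordinates in that range are $t$. ∎

### A.3 Regression on noisy coordinates

Call an affine map $\Lambda:\mathbb R^d\to\mathbb R^k$ *regular* if $\Lambda\circ\phi$ is bi-Lipschitz and bounded in $C^{\bar\alpha}$ on $\mathbb B(0,2r)$. For example, $\Lambda_0$ is regular. Let $\phi_\Lambda$ be the inverse of $\Lambda$ on $N$, and put $g_\Lambda=g\circ\phi_\Lambda$. On balls inside $\Lambda N$, these maps are bounded in $C^{\bar\alpha}$ and $C^{\min\{s,\bar\alpha\}}$, respectively.

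**Lemma 9.** *Let $\Lambda$ be regular and put $\varepsilon^2=\sigma^2+\|(D\Lambda)^T\|_{\Gamma_S}^2$. Suppose $\varepsilon^2\log n$ is sufficiently small. There is a constant $r'>0$ such that the following holds for a fresh source observation and any ball $\mathcal B=\mathbb B(\Lambda\phi(t_*),r')$ with $\|t_*\|\le r/4$.*

1. *W.h.p., if $\Lambda x\in\mathcal B$, then $x$ is near exactly when $z\in N$.*
2. *On the event $z\in N$, the point $\Lambda x$ has a sub-probability density in $[c,C]$ on $\mathcal B$.*
3. *Given $z\in N$ and $\Lambda x=t\in\mathcal B$, the law of $\xi$ is at most $C$ times its unconditional law. The corresponding conditional expectation $\mathbb E_t$ satisfies*

$$
\|\mathbb E_tx-\phi_\Lambda(t)\|\le C\varepsilon^2,\qquad|\mathbb E_ty-g_\Lambda(t)|\le C\varepsilon^2.
$$

*Proof.* Choose $r'$ so that the concentric ball $2\mathcal B$ lies in $\Lambda\phi(\mathbb B(0,r/2))$. Put $\eta=(D\Lambda)\xi$. Its norm has $\psi_2$-norm at most $C\varepsilon$, so $\|\eta\|<r'$ w.h.p.

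If $x$ is near, then $z\in N$ by (4) and Lemma 8. Conversely, if $z\in N$ and $\Lambda x\in\mathcal B$, then $z\in\phi(\mathbb B(0,r/2))$. In that case $\|\Psi x-a\|\le r/2+Cr^2\le r$. This proves part 1.

Let $p$ be the sub-probability density of $\Lambda z$ on the event $z\in N$. It is bounded everywhere, and it is Lipschitz and bounded below on $2\mathcal B$. Thus $|p(t-\eta)-p(t)|\le C\|\eta\|$ for all $t\in\mathcal B$ and all $\eta$. By independence, $\Lambda x$ has density $\tilde p(t)=\mathbb E\,p(t-\eta)=p(t)+O(\varepsilon)$. This proves part 2.

The conditional law of $\xi$ has density $q=p(t-\eta)/\tilde p(t)$ with respect to its unconditional law. We have $q\le C$ and $|q-1|\le C(\|\eta\|+\varepsilon)$. Since $\xi$ is centered, for every $e$,

$$
|\mathbb E_t\langle e,\xi\rangle|=\big|\mathbb E[(q-1)\langle e,\xi\rangle]\big|\le C\varepsilon\|e\|_{\Gamma_S}.
$$

Hence $\|\mathbb E_t\xi\|\le C\varepsilon^2$ and $\|\mathbb E_t\eta\|\le C\varepsilon^2$.

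For $F=\phi_\Lambda$ or $F=g_\Lambda$, we have $F(t-\eta)=F(t)-DF(t)\eta+O(\|\eta\|^2)$ whenever $t-\eta\in\Lambda N$. For $\|\eta\|\ge r'$ this follows from boundedness. Since $z=\phi_\Lambda(t-\eta)$, we obtain

$$
\mathbb E_tz=\phi_\Lambda(t)+O(\varepsilon^2),\qquad\mathbb E_tg(z)=g_\Lambda(t)+O(\varepsilon^2).
$$

This proves the claim for $x$. For $y$, Lemma 6 gives

$$
f^\star(x)-g(z)=\langle\nabla g(\phi_\Lambda(t)),\xi\rangle+O(R\|\eta\|+R^2),
$$

whose conditional mean is $O(\varepsilon^2)$ by Lemma 5. ∎

By part 1, each fit agrees w.h.p. with the fit that retains the points with $z_i\in N$. We analyze the latter.

### A.4 The local major directions

Define

$$
\vartheta=\min\{1,\tau/n\},\quad\varepsilon_0^2=\sigma^2+\rho^2\tau/n,\quad\nu=(nh^{k+2})^{-1/2},\quad\mathcal E=\Delta^2\rho^2\max\{1,\tau/n\}.
$$

Assumption 3 gives $\sigma^4\le L\vartheta$ and $\rho^2\tau/n\le c_0\vartheta$. Therefore

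$$
\varepsilon_0^2\le C\min\{\vartheta^{1/2},c_0\}\le C\,c_0^{\frac k{2\alpha+k}}\vartheta^{\frac\alpha{2\alpha+k}}.
$$

Also $\nu=C_1\Delta(n\vartheta)^{-1/2}$ and $n\vartheta\ge1$. For small $c_0$ we obtain

$$
\varepsilon_0^2\le h^\alpha,\qquad\nu\le C_1\Delta,\qquad\nu\varepsilon_0\le C_1n^{-1/4}\Delta,\qquad\nu^2\rho^2\tau\le C_1\mathcal E,\qquad\mathcal E\log n\le c_0\Delta^2. \tag{5}
$$

Note that $\mathcal E\le\mathcal S_n$.

**Lemma 10.** *Put $W(t)=\hat V(t)-D\phi(t)$. W.h.p., for all anchors, all $t\in\mathcal G$ and $\Gamma\in\{\Gamma_S,\Gamma_T\}$,*

$$
[W(t)]_{\bar\alpha}\le C\Delta,\qquad\|W(t)\|_\Gamma^2\le C_1\mathcal E,\qquad\|\hat V(t)^T(\hat\phi(t)-\phi(t))\|\le C\Delta.
$$

*Moreover, each $\hat V(t)^T$ is regular.*

*Proof.* Apply Lemma 9 to $\Lambda_0$, for which $\varepsilon\le C\varepsilon_0$ by Lemma 7. Condition on the retained indices and their design points $t_i$. The observations remain independent, and we can write

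$$
x_i=\phi(t_i)+u_i+\zeta_i'+\zeta_i,\qquad\zeta_i'=z_i-\mathbb E_{t_i}z_i,\qquad\zeta_i=\xi_i-\mathbb E_{t_i}\xi_i.
$$

By Lemma 9, $\|u_i\|\le C\varepsilon_0^2$, the variable $\|\zeta_i'\|$ has $\psi_2$-norm at most $C\varepsilon_0$, and $\zeta_i$ is $C\Gamma_S$-sub-Gaussian.

With the weights of (F3), write a column of $W(t)$ as $W_1+W_2$, where $W_2=\sum_iw_i\zeta_i$. Taylor's theorem gives

$$
\|W_1\|\le Ch^{\bar\alpha-1}+C\varepsilon_0^2/h+\Big\|\sum_iw_i\zeta_i'\Big\|.
$$

By the Marcinkiewicz–Zygmund inequality in Hilbert space, the last term has $L^q$ norm at most $C_q\nu\varepsilon_0$ for every fixed $q$. Markov's inequality and (5) then give $\|W_1\|\le C\Delta$ w.h.p.

The vector $W_2$ is $C\nu^2\Gamma_S$-sub-Gaussian. Lemma 5, (F1) and (5) give, w.h.p.,

$$
[W_2]_{\bar\alpha}\le C\nu\sigma\log n\le\Delta,\qquad\|W_2\|_\Gamma^2\le C\nu^2(\rho^2\tau+\sigma^2\rho^2\log n)\le C_1\mathcal E.
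$$

Since $\|W_1\|_\Gamma\le\rho\|W_1\|$, the first two claims follow.

In the same way, $\hat\phi(t)-\phi(t)=W_1'+W_2'$, where $\|W_1'\|\le C\Delta$ w.h.p. and $W_2'$ is conditionally $C\nu^2\Gamma_S$-sub-Gaussian. For a column $\hat v=\partial_j\phi+W_1+W_2$ of $\hat V(t)$,

$$
\hat v^T(\hat\phi-\phi)=(\partial_j\phi+W_1)^TW_1'+W_2^TW_1'+\hat v^TW_2'.
$$

The first term is at most $C\Delta$. Folds 3 and 4 are independent, so w.h.p. the other two are at most $C\nu\sigma\Delta\sqrt{\log n}$ and $C_1\nu\sqrt{(\sigma^2+\mathcal E)\log n}$. Both are at most $\Delta$ for small $c_0$.

Finally, the derivative of $\hat V(t)^T\phi$ is uniformly within $O(r)+O(\Delta)$ of the well-conditioned matrix $D\phi(0)^TD\phi(0)$. The constant in $O(r)$ comes from Lemma 8. Taking $r$ and then $c_1$ small proves regularity. ∎

### A.5 Locating the test point

**Lemma 11.** *Condition on folds 1–4, on the events above. There is a high-probability event $\mathcal A$ for the test point on which $\pi(x)=\phi(t')$ with $\|t'\|\le3r^2$, and on which*

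$$
D:=\|\hat V(\hat t)^T(x-\pi(x))\|\le C\Delta.
$$

*Moreover, $\mathbb E[D^2\mathbf 1_{\mathcal A}]\le C_1\mathcal E$.*

*Proof.* Write $x=z+\xi$ and $R=[\xi]_2$. Let $\mathcal A$ be the event that $\|\Psi\xi\|\le r^2$, that $R\le C\sqrt{c_0}$, and that $\|W(t)^T\xi\|\le\Delta$ for all anchors and grid points. It holds w.h.p. by Lemmas 5 and 10 and (5).

On $\mathcal A$, Lemma 6 gives $\|\Psi\pi(x)-a\|\le3r^2$. Thus $\pi(x)=\phi(t')$ with $\|t'\|\le3r^2$. Since $D\phi(t')^T(x-\pi(x))=0$,

$$
\hat V(t)^T(x-\pi(x))=\big(D\phi(t)-D\phi(t')\big)^T(x-\pi(x))+W(t)^T(z-\pi(x))+W(t)^T\xi.
$$

Lemmas 6 and 10 now give

$$
\|\hat V(t)^T(x-\pi(x))\|\le CR\big(\|t-t'\|+\Delta\big)+\|W(t)^T\xi\|. \tag{6}
$$

Step 4 minimizes the norm of

$$
F(t)=\hat V(t)^T\big(\phi(t')-\phi(t)\big)+\hat V(t)^T\big(x-\pi(x)\big)+\hat V(t)^T\big(\phi(t)-\hat\phi(t)\big).
$$

Regularity, (6) and the smallness of $R$ imply

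$$
c\|t-t'\|-C\Delta\le\|F(t)\|\le C\|t-t'\|+C\Delta.
$$

Some grid point is within $\sqrt k\,\Delta$ of $t'$. Hence $\|F(\hat t)\|\le C\Delta$ and $\|\hat t-t'\|\le C\Delta$. By (6),

$$
D\le CR\Delta+\|W(\hat t)^T\xi\|\le C\Delta.
$$

The first term has second moment at most $C\rho^2\Delta^2\le C\mathcal E$.

In the second term $\hat t$ depends on $\xi$. To handle this without losing a logarithm, we use the bound

$$
\|W(\hat t)^T\xi\|^2\mathbf 1_{\mathcal A}\le\sum_a\sum_{t\in\mathcal G}\|W(t)^T\xi\|^2\,\mathbf 1\{z\in N,\ \|F(t)\|\le C\Delta\},
$$

where $W$, $N$ and $F$ depend on the anchor $a$. For fixed $\xi$, the map $z\mapsto F(t)=\hat V(t)^T(z+\xi-\hat\phi(t))$ is bi-Lipschitz on $N$. The point $z$ is independent of $\xi$ and has bounded density. So each indicator has conditional expectation at most $C\Delta^k$. There are $O(\Delta^{-k})$ terms, and $\mathbb E\|W(t)^T\xi\|^2=\|W(t)\|_{\Gamma_T}^2\le C_1\mathcal E$. ∎

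### A.6 Proof of Theorem 3

Because predictions are clipped, the exceptional events contribute $O(n^{-2})$ to the risk. Condition on folds 1–4 and on a test point in $\mathcal A$.

The map $\Lambda=\hat V(\hat t)^T$ is regular, with $\varepsilon^2\le C_1(\sigma^2+\mathcal E)$. Apply Lemma 9 to fold 5 with $t_*=t'$. The window $\mathbb B(\Lambda x,b)$ lies in $\mathcal B$, because $D+b\le r'$ for small $c_1$ and large $n$. The responses have bounded conditional variance. By (F3), the fitted value therefore estimates $g_\Lambda(\Lambda x)$ with mean squared error at most

$$
C\Big(b^{2s}+\varepsilon^4+\frac1{nb^k}\Big).
$$

Also $f^\star(x)=g_\Lambda(\Lambda\pi(x))$, so $|g_\Lambda(\Lambda x)-f^\star(x)|\le CD$. Lemma 11 yields

$$
\mathbb E\,\mathcal R(\hat f)\le C_1\big(n^{-\frac{2s}{2s+k}}+\sigma^4+\mathcal E\big).
$$

Finally, $\mathcal E\le\mathcal S_n$, and Assumption 3(b) gives $\sigma^4\le L\max\{1/n,\mathcal S_n\}$. ∎

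## Appendix B: Lower bounds

We prove Theorem 2 in Sections B.1–B.3. Choose a projection $\Pi$ onto a span of eigenvectors of $\Gamma_S$ with $\operatorname{tr}(\Gamma_S\Pi)\in[\tau/2,\tau]$, taking $\Pi=I$ if $\tau=\operatorname{tr}\Gamma_S$. Put $\Gamma_T=\rho^2\Pi$. All manifolds below lie in the range of $\Pi$, so the other coordinates are independent noise and can be discarded. Up to constants, we may thus assume

$$
\Gamma_T=\rho^2I,\qquad\tau=\operatorname{tr}\Gamma_S\ge\tfrac12,\qquad\|\Gamma_S\|\le\sigma^2,\qquad\sigma^4\le C\min\{1,\tau/n\}.
$$

Each manifold below is the image of a fixed smooth compact manifold under a bi-Lipschitz embedding with bounded $C^\alpha$ norm. In both domains, $z$ is the image of a uniform point $\theta$. By the inverse function theorem, Assumptions 1 and 2 hold for large enough $L$.

Let $H\cong\mathbb R^{k+1}$ be spanned by $k+1$ eigenvectors of $\Gamma_S$. Let $\Gamma$ be the part of $\Gamma_S$ on $H^\perp$, so that $\operatorname{tr}\Gamma\ge\tau/2$. Write $x_H$ for the projection of $x$ onto $H$, and $\bar x$ for its first $k$ coordinates. In both domains, $\|\xi_H\|\le1/4$ w.h.p.

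Fix a smooth compact hypersurface $M_0\subset H$ whose intersection with $[-4,4]^k\times[-1,1]$ is the flat face $[-4,4]^k\times\{0\}$. We identify this face with $[-4,4]^k$. Let $\psi$ be smooth and supported in $(-\frac12,\frac12)^k$, with $|\psi|\le1$ and $\psi(t)=t_1$ on $[-\frac14,\frac14]^k$. Below, $\kappa$ is a small constant.

### B.1 The regression term

Take $M=M_0$ and tile $[0,1]^k$ with cubes of side $b\asymp n^{-1/(2s+k)}$ and centers $t_j$. Let

$$
g(t)=\kappa b^s\sum_j\pm\psi\big((t-t_j)/b\big),
$$

and set $g=0$ off the face.

If $z\in[-3,3]^k$ and $\|\xi_H\|\le1/4$, then $\pi(x)=\bar x$. So under the target, the law of $\pi(x)$ dominates a constant multiple of Lebesgue measure on $[0,1]^k$. Under the source, each cube has probability $O(b^k)$.

Changing one sign gives Kullback–Leibler divergence $O(\kappa^2nb^{2s+k})=O(\kappa^2)$, and squared target distance at least $c\kappa^2b^{2s+k}$ on that cube. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $cb^{2s}$.

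### B.2 The curvature term

We prove the bound $c\rho^2h^{2(\alpha-1)}$, where now $1/h=\lceil\max\{1,n/\tau\}^{1/(2\alpha+k)}\rceil$.

**The prior.** Tile $[0,1]^k$ with cubes $I_j$ of side $h$ and centers $t_j$. Put $\psi_j(t)=\psi((t-t_j)/h)$, extended by zero to $M_0$. For independent standard Gaussian vectors $\omega_j$ in $H^\perp$, define

$$
\gamma=\frac{\kappa h^\alpha}{\sqrt\tau},\qquad v_j=\gamma\,\Gamma^{1/2}\omega_j,\qquad M_\omega=\Big\{\theta+\sum_j\psi_j(\theta)v_j:\ \theta\in M_0\Big\}.
$$

By (F1), w.h.p. all $\|v_j\|\le C\kappa h^\alpha$, and then $M_\omega$ is admissible. Let $g$ be a fixed smooth function of $\theta$ that equals $\theta_1$ on $[0,1]^k$ and vanishes outside $[-2,2]^k$. Write $f_\omega$ for the resulting regression function.

**The projection.** Put $p_j=\langle v_j,x\rangle$ and $q_j=\|v_j\|^2$. In both domains, w.h.p.,

$$
\|\xi_H\|\le1/4,\qquad|p_j|,\,q_j\le C\kappa h^2\quad\text{for all }j. \tag{7}
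$$

The parameter $\hat\theta$ of $\pi(x)$ minimizes

$$
\tfrac12\|x_H-t\|^2-\sum_j\big(p_j\psi_j(t)-\tfrac12q_j\psi_j(t)^2\big)\qquad\text{over }t\in M_0.
$$

Under (7) the sum is uniformly $O(\kappa)$, so $\|\hat\theta-\theta\|<1$. If $\theta\notin[-3,3]^k$, this gives $f_\omega(x)=0$.

Otherwise $\hat\theta$ lies in the interior of the flat face. There the objective has Hessian $\mathcal H=I+O(\kappa)$, so $\hat\theta$ is its unique stationary point. If $\bar x\notin[0,1]^k$, that point is $\bar x$.

If $\bar x\in I_j$, the objective with only the $j$-th summand has its stationary point in $I_j$, where the other summands have zero gradient. So $\hat\theta$ depends only on $(\bar x,p_j,q_j)$, and $\|\hat\theta-\bar x\|\le C\kappa h$. Implicit differentiation gives

$$
\partial\hat\theta/\partial p_j=\mathcal H^{-1}\nabla\psi_j(\hat\theta),\qquad\partial\hat\theta/\partial q_j=-\psi_j(\hat\theta)\,\mathcal H^{-1}\nabla\psi_j(\hat\theta).
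$$

Therefore

$$
\Big|\frac{\partial f_\omega}{\partial p_j}\Big|,\ \Big|\frac{\partial f_\omega}{\partial q_j}\Big|\le\frac Ch,\qquad\text{and}\qquad\frac{\partial f_\omega}{\partial p_j}\ge\frac1{2h}\quad\text{if }\|\bar x-t_j\|_\infty\le\frac h8. \tag{8}
$$

**A perturbation chosen by the test point.** Let $x$ be the test point. If $\bar x\in I_j$, obtain $\omega'$ from $\omega$ by adding $\kappa\,\Gamma^{1/2}x/\|x\|_\Gamma$ to $\omega_j$. Otherwise put $\omega'=\omega$. The shift $\omega'-\omega$ depends only on $x$. The resulting change $u$ in $v_j$ satisfies

$$
\|u\|\le\kappa\gamma\sigma,\qquad\langle u,x\rangle=\kappa\gamma\|x\|_\Gamma.
$$

W.h.p. $q_j$ changes by at most $C\kappa h^\alpha\|u\|$. Also $\|x\|_\Gamma\le C\sqrt\tau$ w.h.p., so (7) holds for $\omega'$ with a larger constant.

With probability at least some $p_0>0$ that does not depend on $\kappa$, these bounds hold together with

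$$
\theta\in[-3,3]^k,\qquad\|\bar x-t_j\|_\infty\le h/8\ \text{ for some }j,\qquad\|x\|_\Gamma\ge c\rho\sqrt\tau.
$$

For the last condition, apply the Anderson and Paley–Zygmund inequalities conditionally on $\theta$, $\omega$ and $\xi_H$. On this event, (8) and $\sigma\le\rho$ give

$$
f_{\omega'}(x)-f_\omega(x)\ge\frac{\kappa\gamma}h\big(c\rho\sqrt\tau-C\kappa\sigma\big)\ge c\kappa^2\rho h^{\alpha-1}=:2\delta. \tag{9}
$$

**The perturbation cannot be detected.** Let $\mathbb Q$ be the joint law of $(\theta,x,\omega,\text{training data})$. Let $\mathbb Q'$ be its image under subtracting the shift from $\omega$. Under $\mathbb Q'$, given $(\theta,x,\omega)$, the training data are generated from $\omega'$.

Under $\mathbb Q$ and given $(\theta,x)$, the vector $\omega$ is Gaussian. Its precision matrix is at most $(1+\gamma^2\sigma^2/\rho^2)I\preceq2I$. Shifting it therefore contributes at most $\kappa^2$ to $\mathrm{KL}(\mathbb Q\|\mathbb Q')$.

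For a training observation, reveal its latent point $\theta_i$, which can only increase the divergence. Its covariate then contributes at most $Ch^k\kappa^2\gamma^2$.

On the events (7), the mean of its label changes only if $\theta_i\in[-3,3]^k$ and $\bar x_i\in I_j$. This has probability $O(h^k)$ and is independent of $\langle u,\xi_i\rangle$. By (8), the label contributes at most

$$
Ch^{k-2}(\kappa\gamma\sigma)^2(\sigma^2+h^{2\alpha})+O(n^{-2})\le Ch^k\kappa^2\gamma^2+O(n^{-2}),
$$

where we used $\sigma^4\le Ch^2$. Since $nh^k\gamma^2\le\kappa^2$, the total divergence is at most $C\kappa^2$ for large $n$.

By the definition of $\mathbb Q'$ and Pinsker's inequality,

$$
\mathbb Q\big(|\hat f(x)-f_\omega(x)|\ge\delta\big)=\mathbb Q'\big(|\hat f(x)-f_{\omega'}(x)|\ge\delta\big)\ge\mathbb Q\big(|\hat f(x)-f_{\omega'}(x)|\ge\delta\big)-C\kappa.
$$

By (9), the two $\mathbb Q$-probabilities sum to at least $p_0$. For small $\kappa$, the first is thus at least $p_0/4$. Inadmissible $\omega$ have probability $O(n^{-2})$, so some admissible instance has risk at least $c\delta^2$.

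This proves the bound $c\,\mathcal S_n$ whenever $\tau\le Kn$, for any fixed $K$.

### B.3 The noise accumulation term

Let $\tau\ge Kn$ for a large constant $K$. Let $A\in\mathbb R^{d\times(k+1)}$ have independent $N(0,\Gamma_S/\tau)$ columns. Take $M=AS^k$, where $S^k$ is the unit sphere, and $g(A\theta)=\theta_1$. The quantity $\eta=\|A^TA-I\|$ satisfies

$$
\mathbb E\eta^2\le C\operatorname{tr}(\Gamma_S^2)/\tau^2\le C\sigma^2/n.
$$

The instance is admissible if $\eta\le1/4$, which has probability $1-o(1/n)$.

**Simplifying the labels.** The parameter $\hat\theta$ of $\pi(x)$ maximizes $2\langle A^Tx,t\rangle-t^T(A^TA-I)t$ over $S^k$. Comparing it with $\tilde\theta=A^Tx/\|A^Tx\|$ gives

$$
\|A^Tx\|\,\|\hat\theta-\tilde\theta\|^2\le2\eta\,\|\hat\theta-\tilde\theta\|.
$$

Also $\|A^Tx-\theta\|\le\eta+\|A^T\xi\|$. There are two consequences. First, the test point satisfies

$$
\mathbb E\big(f^\star(x)-\theta_1\big)^2\le C\rho^2. \tag{10}
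$$

Second, replacing each training label by $\tilde\theta_1+\epsilon$ costs divergence at most $Cn\,\mathbb E\eta^2+o(1)=o(1)$.

We make this replacement. We also reveal $\theta_i$ and $A^Tx_i$ for every training point. The labels then carry no further information.

**The posterior.** Given the pairs $(\theta_i,x_i)$, the matrix $A$ is Gaussian with covariance $\Gamma_S\otimes S$, where

$$
S=\Big(\tau I+\sum_i\theta_i\theta_i^T\Big)^{-1}.
$$

Conditioning further on the $5n$ vectors $A^Tx_i$ leaves it Gaussian, with some mean $\bar A$ and covariance $\Gamma'\otimes S$. Here $0\preceq\Gamma'\preceq\Gamma_S$, and the difference has rank at most $5n$. So $\operatorname{tr}\Gamma'\ge\tau-5n\sigma^2$. The law of total variance gives

$$
\mathbb E\|\bar A\|_F^2=(k+1)-\mathbb E[\operatorname{tr}\Gamma'\operatorname{tr}S]\le(k+1)\Big(1-\frac{\tau-5n\sigma^2}{\tau+5n}\Big)\le\frac{Cn}\tau.
$$

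In particular, any unit vector $e$ computed from these data has $\mathbb E\|A^Te\|^2\le Cn/\tau$. This proves the near-orthogonality stated in Section 3.3.

**The test point.** Given the data and its own latent point $\theta$, the test point has law

$$
N\big(\bar A\theta,\ \rho^2I+(\theta^TS\theta)\,\Gamma'\big).
$$

For two Gaussians with covariances at least $\rho^2I$, the divergence is at most $\|\mu-\mu'\|^2/(2\rho^2)+\|\Sigma-\Sigma'\|_F^2/(2\rho^4)$. We have $\|S-I/\tau\|\le5n/\tau^2$ and $\|\Gamma'\|_F^2\le\rho^2\tau$. The expected divergence between the laws for unit vectors $\theta$ and $\theta'$ is therefore at most

$$
C\|\theta-\theta'\|^2\Big(\frac n{\rho^2\tau}+\frac{n^2}{\rho^2\tau^3}\Big)\le C\|\theta-\theta'\|^2\frac n{\rho^2\tau}.
$$

Obtain $\theta'$ by rotating $\theta$ in the first two coordinates through the angle $\delta=\kappa\min\{1,\sqrt{\rho^2\tau/n}\}$. Then $\theta'$ is again uniform, the divergence is at most $C\kappa^2$, and $|\theta_1-\theta_1'|\ge c\delta$ with constant probability. The argument at the end of B.2 shows that every estimator has $|\hat f(x)-\theta_1|\ge c\delta$ with probability at least $c$.

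For large $K$ and $n$, (10) and Chebyshev's inequality let us replace $\theta_1$ by $f^\star(x)$, with smaller constants. Restoring the original labels and discarding inadmissible $A$ changes this probability by $o(1)$. Some admissible instance thus has risk at least $c\min\{1,\rho^2\tau/n\}$. Together with B.1 and B.2, this proves Theorem 2. ∎

### B.4 Proof of Proposition 1

Write $x_H=R\theta$ with $\|\theta\|=1$. Under the target, $\theta$ is uniform, the variables $R$, $\theta$ and $x-x_H$ are independent, and $f^\star(x)=\theta_1$. Put $F(R)=(k+1)\,\mathbb E[\hat f(x)\theta_1\mid R]$. The Cauchy–Schwarz inequality gives

$$
\mathcal R(\hat f)\ge\frac{\mathbb E(F(R)-1)^2}{k+1}.
$$

All source noise vectors have the same length, so $\langle x,\xi_i\rangle$ is a centered Gaussian whose variance does not depend on $i$. Hence

$$
\mathbb E[K(x,x_i)\mid R,\theta]=\sum_j\tilde\beta_jR^j\langle\theta,z_i\rangle^j,
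$$

with coefficients $\tilde\beta_j\ge0$ that do not depend on $i$.

By rotation invariance, $\mathbb E[\theta_1\langle\theta,z_i\rangle^j]=z_{i1}\,\mathbb E\theta_1^{j+1}$. Thus $F$ is a real multiple of an odd power series with nonnegative coefficients. Either $F\le0$, or $F(R)/R$ is nondecreasing.

If $F(1)\ge1$, it follows that $F(R)\ge R$ for all $R\ge1$. Otherwise $F(R)\le R$ for all $R\le1$. Each of the events $\{R\ge1+\rho\}$ and $\{R\le1-\rho\}$ has probability at least a constant depending only on $k$. In both cases $\mathcal R(\hat f)\ge c\rho^2$. ∎
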